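\documentclass[english]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\TT}{\mathbb T}
\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\fq}{\mathfrak q}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fz}{\mathfrak z}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ud}{\,\mathrm d}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Imag}{Im}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Continuum limit of Matsubara dynamics: exact quantum correlations to all orders in time, and at all times for a tapered analytic model}
\author{Claude}
\date{Autonomous unpublished manuscript}
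\maketitle

\begin{abstract}
Matsubara dynamics is the classical Hamiltonian dynamics of the lowest Fourier modes of an imaginary time path, averaged against a conserved complex weight. It is regarded as an approximation that omits real time quantum coherence. We show that the quantum terms missing from its equations of motion return as the number of modes tends to infinity. For smooth potentials of at least quadratic growth and smooth position observables, all with polynomially bounded derivatives, every time derivative at $t=0$ of the Matsubara correlation function converges to that of the exact Kubo transformed correlation function. Suppose further that the anharmonic part of the potential and the observables are Fourier transforms of measures with an exponential moment. If the sharp truncation of the modes is replaced by a binomial taper, then the correlation function itself converges to the exact quantum one, uniformly on every bounded time interval. This holds in any dimension, at any positive temperature and for anharmonicity of any size. For the same class with the sharp truncation at mode $K$, we prove convergence for times of order $(\log K)^{-1/2}$.
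\end{abstract}

\section{Introduction}

Imaginary time path integrals reduce quantum thermal averages to classical averages over closed paths. In practice a path is represented by finitely many beads or Fourier modes, and the error vanishes in the continuum limit. Lu, Lu and Zhou \cite{LLZ} formulated this limit with a Gaussian reference measure on loops, used it to design samplers, and interpreted the Matsubara modes as a finite dimensional truncation of it. Ergodicity and error estimates for such representations were later proved in \cite{YZ1,YZ2}.

Real time correlation functions are harder. Centroid molecular dynamics \cite{CV} and ring polymer molecular dynamics \cite{CM} approximate them by classical trajectories of the path. For anharmonic potentials both methods are wrong at a finite order in time, however many beads are used \cite{BM}. A common foundation for them was found by Hele, Willatt, Muolo and Althorpe \cite{HWMA1,HWMA2}. They restricted the quantum Liouvillian to finitely many Fourier modes of the path and observed that all higher terms of the Moyal series drop out. The result, called Matsubara dynamics, is a classical Hamiltonian flow that conserves a complex Boltzmann weight. The two practical methods follow from it by further approximations.

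Matsubara dynamics is accordingly described as inherently classical: it combines quantum statistics with a dynamics that has no real time coherence \cite{HWMA2,Hele,Althorpe}. Its definition, however, includes a limit in the number of modes, and to our knowledge this limit has been examined for anharmonic potentials only numerically. The oscillating weight restricted the tests in \cite{HWMA1,JVB} to between five and seven modes. For an oscillator coupled to a bath, where many more modes can be treated approximately, convergence was found to be slow \cite{PPA}.

In this work we compare the Matsubara correlation function $c_K(t)$ with $2K+1$ modes to the exact Kubo transformed correlation function
\begin{equation}\label{eq:kubo}
c(t)=\frac1{\beta\mathcal Z}\int_0^\beta \tr\bigl[e^{-(\beta-\tau)\wh H}\wh A\,e^{-\tau\wh H}\,e^{it\wh H}\wh B\,e^{-it\wh H}\bigr]\ud\tau ,\qquad \mathcal Z=\tr e^{-\beta\wh H},
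\end{equation}
for observables depending on position. We find that the limit is quantum mechanical, in the following senses.
\begin{enumerate}
\item For the original method, $c_K^{(n)}(0)\to c^{(n)}(0)$ for every $n$ (Theorem~\ref{thm:sharp}(a)). The potential must grow at least quadratically, and it and the observables must be smooth with polynomially bounded derivatives. The quartic oscillator is an example.
\item Let the potential be harmonic plus a bounded analytic term, in the sense of assumption (F) below, and let the observables be analytic in the same sense. If the modes are tapered by a binomial window, then $c_K\to c$ uniformly on every bounded time interval, at an algebraic rate (Theorem~\ref{thm:all}). The tapered method is still a real Hamiltonian system of finite dimension with a conserved complex weight. Double wells are allowed, so its limit contains coherent tunneling.
\item Under (F), the original method has error $O(K^{-1/2}\log K)$ for times up to a constant multiple of $(\log K)^{-1/2}$ (Theorem~\ref{thm:sharp}(b)).
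\end{enumerate}
We do not decide whether the original method converges at a fixed $t\ne0$, and we do not obtain an efficient algorithm.

The mechanism is as follows. The Poisson bracket of position and momentum at two points of the loop is an approximate delta function. Their covariance under the complex weight is an approximate step function, whose derivative is that same delta function up to a bounded term. Each Poisson bracket therefore becomes a total derivative in imaginary time, and its two boundary terms form a commutator.

Several ingredients have precedents. That commutators arise from the short time singularities of paths goes back to Feynman \cite{Feynman}. Products of regularized step and delta functions are familiar from mode regularization \cite{BvN}, and the Moyal product arises from a step function propagator in \cite{CF,GLL}. Oscillatory Gaussian integrals of Fourier transforms of measures are the subject of \cite{AHK}, and our locality estimate is of the type proved for anharmonic lattices in \cite{MPPT}. What is new is the identification of the limit of the Matsubara flow, together with a bound on the oscillatory average that is uniform in the number of modes on any bounded time interval.

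The paper is organized as follows. Section~\ref{sec:limit} defines the dynamics and treats the static limit. Section~\ref{sec:brackets} shows that iterated Poisson brackets converge to iterated commutators and applies this to the original method. Section~\ref{sec:all} proves convergence at all times for the binomial window. The appendices contain the kernel estimates and the regularity of the quantum correlation function.

\section{Continuum limit of the Matsubara mode representation}\label{sec:limit}

In this section we introduce the two correlation functions and express the complex weight through a real Gaussian measure. As in \cite{LLZ}, loops are written in Fraktur and a harmonic term is split off from the potential. The mass and $\hbar$ equal $1$. We write $\TT=\R/\beta\mathbb Z$, and $|\tau|$ is the distance from $\tau\in\TT$ to $0$. Constants $C$ may depend on $\beta$, the dimension, the potential and the observables, but never on $K\ge2$.

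\subsection{Quantum time correlation functions}

On $L^2(\R^d)$ let
\[
\wh H=\frac{|\wh p|^2}2+V(\wh q),\qquad V(q)=\frac\alpha2|q|^2+U(q),\qquad \alpha>0,
\]
and let $\wh A=A(\wh q)$, $\wh B=B(\wh q)$, with $U,A,B$ real. We use two assumptions, of which the second implies the first.
\begin{description}
\item[(P)] $U$ is bounded below. The functions $U,A,B$ are smooth, and each of them and of their derivatives grows at most polynomially.
\item[(F)] For some $r>0$, each $f\in\{U,A,B\}$ has the form $f(q)=\int e^{i\kappa\cdot q}\,\nu_f(\mathrm d\kappa)$, where $\nu_f$ is a complex measure with $\int e^{r|\kappa|}\,|\nu_f|(\mathrm d\kappa)<\infty$.
\end{description}
Finite sums of cosines and Gaussians satisfy (F), whatever their amplitudes.

Define
\[
\wh\rho_A=\frac1{\beta\mathcal Z}\int_0^\beta e^{-(\beta-\tau)\wh H}\wh A\,e^{-\tau\wh H}\ud\tau,\qquad \cE(\wh O)=\tr[\wh\rho_A\wh O].
\]
Under (P), the operator $\wh\rho_A$ has a Schwartz kernel, the function $c$ is smooth, and
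\begin{equation}\label{eq:qder}
c^{(n)}(0)=(-i)^n\,\cE\bigl([\cdots[[\wh B,\wh H],\wh H],\dots,\wh H]\bigr),
\end{equation}
with $n$ commutators. See Appendix~\ref{app:quantum}.

\subsection{Matsubara dynamics}

Let $\omega_n=2\pi n/\beta$, and let $\phi_n$, $n\in\mathbb Z$, be the real orthonormal Fourier basis of $L^2(\TT)$, where $\phi_{\pm n}$ have frequency $|\omega_n|$. The canonical variables are $Q_n,P_n\in\R^d$ for $|n|\le K$. We put $Q=\sum Q_n\phi_n$ and $P=\sum P_n\phi_n$. We consider two windows,
\[
w_n=1\quad\text{(sharp)},\qquad\qquad w_n=\binom{2K}{K+n}\Big/\binom{2K}{K}\quad\text{(binomial)},
\]
with $w_n=0$ for $|n|>K$ in both cases. The loop $\fz=(\fq,\fp)$ is given by
\[
\fq=\sum_n\sqrt{w_n}\,Q_n\phi_n,\qquad \fp=\sum_n\sqrt{w_n}\,P_n\phi_n .
\]
The Hamiltonian and the phase are
\[
H_K=\frac12\sum_{|n|\le K}\bigl(|P_n|^2+\alpha|Q_n|^2\bigr)+\int_\TT U(\fq(\tau))\ud\tau,\qquad \theta_K=\int_\TT P\cdot\partial_\tau Q\ud\tau .
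\]
In each Cartesian component, the canonical Poisson bracket gives
\begin{equation}\label{eq:D}
\{\fq(\tau),\fp(\tau')\}=D_K(\tau-\tau'),\qquad D_K(\tau)=\frac1\beta\sum_n w_ne^{i\omega_n\tau}.
\end{equation}
Hamilton's equations are therefore
\begin{equation}\label{eq:flow}
\partial_t\fq_t=\fp_t,\qquad \partial_t\fp_t=-\alpha\fq_t-D_K*\nabla U(\fq_t).
\end{equation}
The phase generates the rotations of $\TT$, which leave $H_K$ invariant. Hence the flow preserves the complex average
\[
\langle F\rangle_K=\frac{\int F\,e^{-H_K+i\theta_K}\ud Q\ud P}{\int e^{-H_K+i\theta_K}\ud Q\ud P}.
\]
Writing $\bar A(\fq)=\beta^{-1}\int_\TT A(\fq(\tau))\ud\tau$, we define the Matsubara correlation function by
\[
c_K(t)=\bigl\langle\bar A(\fq)\,\bar B(\fq_t)\bigr\rangle_K .
\]

For the sharp window, $H_K=\int_\TT(\frac12|\fp|^2+V(\fq))\ud\tau$ does not depend on $\alpha$, and $c_K$ is the correlation function of \cite{HWMA1} with $2K+1$ modes, divided by its partition function. The sign of $\theta_K$ is immaterial, because it is reversed by $\tau\mapsto-\tau$. Note that \eqref{eq:flow} has no spring force. The springs of the Matsubara mode Hamiltonian in \cite{LLZ} appear here only when $P$ is integrated out.

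We set $\cE_K(F)=\langle\bar A(\fq)F\rangle_K$. For fixed $K$ this is integration against a finite complex measure. By rotation invariance,
\begin{equation}\label{eq:cK}
c_K(t)=\cE_K\bigl(B(\fq_t(0))\bigr).
\end{equation}

\subsection{The Gaussian reference measure and the static limit}

Let $\eta_n$ be independent standard Gaussian vectors in $\R^d$, and define
\[
\fq_K=\sum_n\Bigl(\frac{w_n}{\omega_n^2+\alpha}\Bigr)^{1/2}\eta_n\phi_n,\qquad G_K(\tau)=\frac1\beta\sum_n\frac{w_ne^{i\omega_n\tau}}{\omega_n^2+\alpha},\qquad S_K=-G_K' .
\]
Thus $G_K$ is the covariance function of $\fq_K$. The index $\infty$ refers to the case $w_n=1$ for all $n\in\mathbb Z$, in which the covariance operator is $(-\partial_\tau^2+\alpha)^{-1}$. The function $S_K$ is odd, and
\begin{equation}\label{eq:key}
S_K'=D_K-\alpha G_K .
\end{equation}

Let $\varepsilon=K^{-1}$ for the sharp window and $\varepsilon=K^{-1/2}$ for the binomial window. Put $\Lambda=\|D_K\|_{L^1}\ge1$. Appendix~\ref{app:kernel} shows that $\Lambda\le C\log K$ in the first case, that $\Lambda=1$ in the second, and that in both cases
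\begin{gather}
\Bigl|\int_\tau^{\beta/2}D_K\Bigr|\le C\min(1,\varepsilon/\tau)\quad(0<\tau\le\beta/2),\qquad |G_K|+|S_K|\le C,\label{eq:tail}\\
|G_K(0)-G_\infty(0)|+\|S_K-S_\infty\|_{L^2}^2+\EE|\fq_K(\tau)-\fq_\infty(\tau)|^2\le C\varepsilon.\label{eq:approx}
\end{gather}

Let $\langle\cdot\rangle_K^0$ denote the average with $U=0$. Then $\cE_K(F)=\langle W(\fq)F\rangle_K^0/Z_K$, where
\[
W(\fq)=\bar A(\fq)\,e^{-\int U(\fq)\ud\tau},\qquad Z_K=\bigl\langle e^{-\int U(\fq)\ud\tau}\bigr\rangle^0_K .
\]
For $y_b\in\R^d$, $\tau_b\in\TT$ and any polynomially bounded function $X$ of $\fq$, we have
\begin{equation}\label{eq:shift}
\Bigl\langle X(\fq)\,e^{i\sum_by_b\cdot\fp(\tau_b)}\Bigr\rangle^0_K
=e^{-\frac\alpha2\sum_{a,b}G_K(\tau_a-\tau_b)\,y_a\cdot y_b}\;\EE\,X\Bigl(\fq_K-\sum_by_bS_K(\cdot-\tau_b)\Bigr).
\end{equation}
To see this, write $\sum_by_b\cdot\fp(\tau_b)=\int Y\cdot P$ with a trigonometric polynomial $Y$ of degree at most $K$. Integration over $P$ leaves the weight $\exp(-\frac12\|\partial_\tau Q+Y\|_{L^2}^2-\frac\alpha2\|Q\|_{L^2}^2)$. Completing the square shifts $Q$ by $(-\partial_\tau^2+\alpha)^{-1}Y'$ and produces the factor $\exp(-\frac\alpha2\int Y\cdot(-\partial_\tau^2+\alpha)^{-1}Y)$. This is \eqref{eq:shift}. In particular $Z_K=\EE\,e^{-\int U(\fq_K)}$, which is at least $1/C$ by Jensen's inequality.

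The limit of \eqref{eq:shift} is described by Weyl quantization. We use symbols
\begin{equation}\label{eq:symbol}
g(q,p)=f(q)e^{iy\cdot p},\qquad(\wh g\psi)(x)=f(x+y/2)\,\psi(x+y),
\end{equation}
where $f$ is smooth and, together with each derivative, polynomially bounded. Symbols that are polynomial in $p$ are obtained by differentiating in $y$ at $0$. By \eqref{eq:symbol}, a product of $\wh g_0,\dots,\wh g_n$ taken in any order has the symbol
\begin{equation}\label{eq:product}
e^{i\sum_by_b\cdot p}\prod_af_a\Bigl(q-\sum_bs_{ab}y_b\Bigr),
\end{equation}
where $s$ is antisymmetric and $s_{ab}=\frac12$ when $\wh g_a$ stands to the left of $\wh g_b$.

\begin{lemma}\label{lem:weyl}
Under \textup{(P)}, for $g$ as in \eqref{eq:symbol},
\[
\cE(\wh g)=Z_\infty^{-1}\,e^{-\frac\alpha2G_\infty(0)|y|^2}\,\EE\bigl[f(\fq_\infty(0))\,W(\fq_\infty-yS_\infty)\bigr].
\]
\end{lemma}

\begin{proof}
We have $\cE(\wh g)=\int f(x)\rho_A(x+y/2,x-y/2)\ud x$. Let $\rho_0$ be the kernel of $e^{-\beta\wh H}$ for $U=0$. By the Feynman--Kac formula \cite{Simon}, $\mathcal Z\rho_A(x',x'')$ equals $\rho_0(x',x'')$ times the mean of $W$ over the oscillator bridge from $x''$ to $x'$.

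On $(0,\beta)$ the function $S_\infty$ solves $S''=\alpha S$, with boundary values $\frac12$ and $-\frac12$. Hence the bridge from $x-y/2$ to $x+y/2$ is the bridge from $x$ to $x$ shifted by $-yS_\infty$. Mehler's formula gives
\[
\rho_0(x+y/2,x-y/2)=\rho_0(x,x)\,e^{-\frac\alpha2G_\infty(0)|y|^2}.
\]
Finally, the closed bridges, mixed with the density $\rho_0(x,x)/\tr\wh\rho_0$, have the law of $\fq_\infty$, and $\mathcal Z=Z_\infty\tr\wh\rho_0$.
\end{proof}

\section{Poisson brackets and commutators in the continuum limit}\label{sec:brackets}

\subsection{The first quantum correction}

We begin with a heuristic calculation, which is not used in the proofs. For $d=1$,
\[
\Bigl\{\fp(0)^3,\int V(\fq)\ud\tau\Bigr\}=-3\int D_K(\tau)\,\fp(0)^2\,V'(\fq(\tau))\ud\tau .
\]
Since $D_K$ concentrates at $0$, one might expect the limit to be the classical expression $-3p^2V'(q)$. However, \eqref{eq:shift} gives $\langle\fq(\tau)\fp(0)\rangle_K^0=iS_K(\tau)$, and $S_K$ passes from $-\frac12$ to $\frac12$ across the peak of $D_K$. For small $\tau$, the product $\fp(0)^2V'(\fq(\tau))$ acts inside an average like
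\[
p^2V'+2iS_K(\tau)\,pV''-S_K(\tau)^2\,V'''
\]
evaluated at $\fz(0)$. By \eqref{eq:key}, $\int D_KS_K^j\ud\tau$ tends to $\int_{-1/2}^{1/2}s^j\ud s$. The limit is therefore $-3p^2V'+\frac14V'''$, which is exactly the Weyl symbol of $-i[\wh p^{\,3},V(\wh q)]$. We now prove that the same happens for all iterated brackets.

\subsection{Iterated brackets}

Let $\Psi(\tau,s)$ be a smooth function of $\tau=(\tau_1,\dots,\tau_n)\in\TT^n$ and of real variables $s=(s_{ab})_{0\le a<b\le n}$. Set $\tau_0=0$. By a tree we mean a map $\Gamma$ that assigns to each $b\in\{1,\dots,n\}$ a parent $\Gamma(b)\in\{0,\dots,b-1\}$. We write $\partial_\Gamma=\prod_b\partial/\partial s_{\Gamma(b)b}$ and define
\begin{align*}
I_K(\Psi)&=\sum_\Gamma\int_{\TT^n}\prod_{b=1}^nD_K(\tau_{\Gamma(b)}-\tau_b)\;(\partial_\Gamma\Psi)(\tau,s)\big|_{s_{ab}=S_K(\tau_a-\tau_b)}\ud\tau,\\
\|\Psi\|_*&=\sum_\Gamma\Bigl(\sum_a\sup|\partial_{\tau_a}\partial_\Gamma\Psi|+\Lambda\sum_{a<b}\sup|\partial_{s_{ab}}\partial_\Gamma\Psi|\Bigr).
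\end{align*}
The suprema are over all $\tau$ and all $|s_{ab}|\le s_*$, where $s_*$ is a sufficiently large constant depending only on $\alpha,\beta$. For $e\in\{\pm1\}^n$, let $s^e_{ab}=e_b/2$ for $a<b$.

\begin{lemma}\label{lem:tree}
For either window and all $n\ge1$,
\[
\Bigl|I_K(\Psi)-\sum_{e\in\{\pm1\}^n}e_1\cdots e_n\,\Psi(0,s^e)\Bigr|\le Cn\sqrt\varepsilon\,\Lambda^n\,\|\Psi\|_*,
\]
where $C$ depends only on $\alpha$ and $\beta$.
\end{lemma}

\begin{proof}
Let $\delta=\beta\sqrt\varepsilon/2$, and define on $\R$
\[
\wt D=\Bigl(D_K+\frac1\delta\int_\delta^{\beta/2}D_K\Bigr)\mathbf 1_{[-\delta,\delta]},\qquad\sigma(x)=\int_0^x\wt D .
\]
Then $\|\wt D\|_{L^1}\le\Lambda$, and $\sigma(x)=\pm\frac12$ for $\pm x\ge\delta$. By \eqref{eq:tail}, the function $D_K-\wt D$ on $\TT=[-\beta/2,\beta/2)$ has a periodic primitive bounded by $C\delta$. Hence $\sigma$ is bounded, and \eqref{eq:key} gives
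\begin{equation}\label{eq:sigma}
|S_K(x)-\sigma(x)|\le C(\delta+|x|)\qquad(x\in\R).
\end{equation}

We first localize the integral. For each tree, use the edge variables $x_b=\tau_{\Gamma(b)}-\tau_b$, and replace the factors $D_K(x_b)$ by $\wt D(x_b)$ one at a time. Varying $x_b$ translates the subtree rooted at $b$ rigidly. Since $\|S_K'\|_{L^1}\le C\Lambda$, the total variation in $x_b$ of the remaining factor $\partial_\Gamma\Psi$ is at most $C$ times the $\Gamma$ term of $\|\Psi\|_*$. Integration by parts in $x_b$ shows that all the replacements together cost at most $Cn\delta\Lambda^{n-1}\|\Psi\|_*$.

Now every $x_b$ lies in $[-\delta,\delta]$. We may regard the $\tau_a$ as real numbers, and $|\tau_a-\tau_b|\le n\delta$. By \eqref{eq:sigma}, evaluating $\partial_\Gamma\Psi$ at $\tau=0$ and $s_{ab}=\sigma(\tau_a-\tau_b)$ costs at most $Cn\delta\Lambda^n\|\Psi\|_*$. After summing over the trees, we are left with
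\[
\int_{\R^n}\prod_{b=1}^n\Bigl(\sum_{a<b}\sigma'(\tau_a-\tau_b)\frac{\partial}{\partial s_{ab}}\Bigr)\Psi(0,s)\Big|_{s_{ab}=\sigma(\tau_a-\tau_b)}\ud\tau .
\]
The factor with $b=n$ acts as $-\mathrm d/\mathrm d\tau_n$, and the coefficients of the other factors do not involve $\tau_n$. The integral over $\tau_n$ is thus the value with all $s_{an}=\frac12$ minus the value with all $s_{an}=-\frac12$. Repeating this for $\tau_{n-1},\dots,\tau_1$ gives the alternating sum.
\end{proof}

For symbols $g_0,\dots,g_n$ as in \eqref{eq:symbol}, write $\int g=\int_\TT g(\fz(\tau))\ud\tau$ and set
\[
\mathcal P_n=\bigl\{\cdots\bigl\{g_0(\fz(0)),{\textstyle\int}g_1\bigr\},\dots,{\textstyle\int}g_n\bigr\},\qquad
\wh{\mathcal P}_n=(-i)^n[\cdots[\wh g_0,\wh g_1],\dots,\wh g_n].
\]
For plane waves $g_a=e^{i(k_a\cdot q+y_a\cdot p)}$ we also set
\[
\Xi=1+\sum_{a=0}^n(|k_a|+|y_a|),\qquad v_{ab}=k_a\cdot y_b-k_b\cdot y_a,\qquad\Pi=\prod_{b=1}^n\sum_{a<b}|v_{ab}| .
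\]

\begin{proposition}\label{prop:bracket}
Let the window be sharp or binomial, and let $n\ge0$.
\begin{enumerate}
\item[(a)] Under \textup{(P)}, the difference $\cE_K(\mathcal P_n)-\cE(\wh{\mathcal P}_n)$ and each of its derivatives in $y_0,\dots,y_n$ are $O(\sqrt\varepsilon\,\Lambda^{n+1})$, locally uniformly in these variables.
\item[(b)] Under \textup{(F)}, for plane waves,
\[
|\cE_K(\mathcal P_n)-\cE(\wh{\mathcal P}_n)|\le C(n+1)\sqrt\varepsilon\,\Lambda^{n+1}\,\Xi^2\,\Pi,
\]
with $C$ independent of $n$ and of the wave vectors.
\end{enumerate}
\end{proposition}

\begin{proof}
Extend $s$ antisymmetrically and define
\[
\Psi_K(\tau,s)=\frac{e^{-\frac\alpha2\sum_{a,b}G_K(\tau_a-\tau_b)y_a\cdot y_b}}{Z_K}\,
\EE\Bigl[W\Bigl(\fq_K-\sum_by_bS_K(\cdot-\tau_b)\Bigr)\prod_af_a\Bigl(\fq_K(\tau_a)-\sum_bs_{ab}y_b\Bigr)\Bigr].
\]
By \eqref{eq:shift}, its value at $s_{ab}=S_K(\tau_a-\tau_b)$ is $\cE_K(\prod_ag_a(\fz(\tau_a)))$. By \eqref{eq:D} and the Leibniz rule,
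\begin{equation}\label{eq:Pn}
\mathcal P_n=\int_{\TT^n}\prod_{b=1}^n\Bigl(\sum_{a<b}D_K(\tau_a-\tau_b)\,J_{ab}\Bigr)\prod_ag_a(q_a,p_a)\Big|_{(q_a,p_a)=\fz(\tau_a)}\ud\tau,
\end{equation}
where $J_{ab}=\nabla_{q_a}\cdot\nabla_{p_b}-\nabla_{p_a}\cdot\nabla_{q_b}$. On our symbols, $J_{ab}=i(y_b\cdot\nabla_{q_a}-y_a\cdot\nabla_{q_b})$. This acts on $\Psi_K$ as $-i\,\partial/\partial s_{ab}$, so
\[
\cE_K(\mathcal P_n)=(-i)^nI_K(\Psi_K).
\]

On the quantum side, $s^e$ describes the product obtained from $\wh g_0$ by successively placing $\wh g_b$ on the right if $e_b=1$ and on the left if $e_b=-1$. By \eqref{eq:product} and Lemma~\ref{lem:weyl},
\[
\cE(\wh{\mathcal P}_n)=(-i)^n\sum_ee_1\cdots e_n\,\Psi_\infty(0,s^e).
\]
In view of Lemma~\ref{lem:tree}, it remains to bound $\|\Psi_K\|_*$ and $\Psi_K(0,s^e)-\Psi_\infty(0,s^e)$.

(a) The shifts in $\Psi_K$ are bounded, $\fq_K(\tau)$ has bounded moments of every order, and $e^{-\int U}$ is bounded. Thus every expectation that arises on differentiating the $f_a$, $A$ and $U$ is bounded uniformly in $K$. A derivative in $\tau_a$ produces three terms.
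\begin{itemize}
\item The prefactor contributes $G_K'$, which is bounded.
\item The shift inside $W$ contributes an integral against $S_K'$, which is $O(\Lambda)$.
\item The argument of $f_a$ contributes $\fq_K'(\tau_a)\cdot\nabla f_a$. Gaussian integration by parts replaces $\fq_K'(\tau_a)$ by a derivative along its covariance with $\fq_K$, which is the bounded function $-S_K(\tau_a-\cdot)$.
\end{itemize}
Hence $\|\Psi_K\|_*=O(\Lambda)$. By \eqref{eq:approx}, the mean value theorem and the Cauchy--Schwarz inequality, $\Psi_K(0,s^e)-\Psi_\infty(0,s^e)=O(\sqrt\varepsilon)$. Both estimates also hold after differentiation in the $y_b$, which only inserts bounded factors $G_K$, $S_K$, $s_{ab}$ and further derivatives of $f_a,A,U$.

(b) For plane waves,
\[
\Psi_K(\tau,s)=e^{-i\sum_{a<b}s_{ab}v_{ab}}\,\Psi_K(\tau,0).
\]
Under (F) all derivatives of $A$ and $U$ are bounded. Therefore $|\Psi_K|\le C$, and the three terms above are bounded by $C|y_a|\Xi$, $C\Lambda|y_a|$ and $C|k_a|\Xi$. Since $\sum_{a<b}|v_{ab}|\le\Xi^2$, we obtain $\|\Psi_K\|_*\le C\Lambda\Xi^2\Pi$. Moreover,
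\[
\sum_ee_1\cdots e_n\Psi_K(0,s^e)=\Psi_K(0,0)\prod_{b=1}^n\Bigl(-2i\sin\Bigl(\frac12\sum_{a<b}v_{ab}\Bigr)\Bigr),
\]
and the same holds for $K=\infty$. The product is bounded by $\Pi$, while $|\Psi_K(0,0)-\Psi_\infty(0,0)|\le C\sqrt\varepsilon\,\Xi^2$ by \eqref{eq:approx}.
\end{proof}

\subsection{Convergence of Matsubara dynamics: the sharp window}

To pass from brackets to finite times, we insert a coupling constant in the dynamics and leave $\cE_K$ and $\cE$ unchanged. Let $\fq_t^\lambda$ solve \eqref{eq:flow} with $U$ replaced by $\lambda U$, and define $\wh H_\lambda$ in the same way. Set
\[
\chi_K(\lambda,t)=\cE_K\bigl(B(\fq_t^\lambda(0))\bigr),\qquad\chi(\lambda,t)=\cE\bigl(e^{it\wh H_\lambda}\wh Be^{-it\wh H_\lambda}\bigr).
\]
At $\lambda=1$ these are $c_K(t)$ and $c(t)$.

\begin{proposition}\label{prop:dyson}
Assume \textup{(F)} and take either window. There are constants $C_0,C$, independent of $t$, such that $\chi_K(\lambda,t)-\chi(\lambda,t)$ extends from real $\lambda$ to a convergent power series on the disc $C_0|\lambda|t^2\Lambda\le1$, where it is bounded by $C\sqrt\varepsilon\,\Lambda$.
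\end{proposition}

\begin{proof}
Take $t>0$, the other case being the same. For a function $f$ of position, let
\[
f_s(q,p)=f\bigl(q\cos\sqrt\alpha s+\alpha^{-1/2}p\sin\sqrt\alpha s\bigr).
\]
If $\Phi^\lambda_s$ denotes the flow and $\Theta_s=\Phi^0_{-s}\circ\Phi^\lambda_s$, then $\frac{\mathrm d}{\mathrm ds}F\circ\Theta_s=\lambda\{F,\int U_s\}\circ\Theta_s$. Iterating this identity gives
\begin{equation}\label{eq:dyson}
B(\fq_t^\lambda(0))=\sum_{n\ge0}\lambda^n\int_{0<t_n<\dots<t_1<t}\bigl\{\cdots\bigl\{B_t(\fz(0)),{\textstyle\int}U_{t_1}\bigr\},\dots,{\textstyle\int}U_{t_n}\bigr\}\ud t_1\cdots\ud t_n,
\end{equation}
provided the remainder tends to zero. The remainder after $n$ terms is the $n$th term with its integrand composed with $\Theta_{t_n}$. The Dyson series for $e^{it\wh H_\lambda}\wh Be^{-it\wh H_\lambda}$ is the same series with each bracket replaced by $-i[\cdot,\cdot]$. It converges in norm for all complex $\lambda$, because $U$ is bounded.

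Insert the Fourier representations, with variable $\kappa_0$ for $B$ and $\kappa_1,\dots,\kappa_n$ for the copies of $U$, and put $t_0=t$. The symbols become plane waves with
\[
v_{ab}=\alpha^{-1/2}\,\kappa_a\cdot\kappa_b\,\sin\sqrt\alpha(t_b-t_a),\qquad|v_{ab}|\le t|\kappa_a||\kappa_b| .
\]
Let $\Sigma=\sum_a|\kappa_a|$. Using $\Sigma^n\le n!\,(3/r)^ne^{r\Sigma/3}$, $|\kappa_b|\le(3/r)e^{r|\kappa_b|/3}$ and $\Xi^2\le Ce^{r\Sigma/3}$, we find
\[
\Xi^2\Pi\le\Xi^2\,t^n\Sigma^n\prod_{b\ge1}|\kappa_b|\le C\,n!\,(9t/r^2)^n\,e^{r\Sigma}.
\]
The time simplex has volume $t^n/n!$. Hence, for a suitable $C_0$, the integral of $\Xi^2\Pi$ over the times and against $|\nu_B|\otimes|\nu_U|^{\otimes n}$ is at most $C(C_0t^2/2)^n$.

By \eqref{eq:Pn}, $|\mathcal P_n|\le\Lambda^n\Pi$ on real loops. So for real $\lambda$ in the disc the remainder is at most $C2^{-n}$, and \eqref{eq:dyson} converges uniformly. We may apply $\cE_K$ term by term. By Proposition~\ref{prop:bracket}(b), the $n$th terms of the two series differ by at most $C(n+1)2^{-n}\sqrt\varepsilon\,\Lambda$ on the complex disc, and the claim follows by summation.
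\end{proof}

\begin{theorem}\label{thm:sharp}
Let $c_K$ be the Matsubara correlation function with the sharp window.
\begin{enumerate}
\item[(a)] Under \textup{(P)}, for every $n\ge0$ there is $C_n$ such that
\[
\bigl|c_K^{(n)}(0)-c^{(n)}(0)\bigr|\le C_nK^{-1/2}(\log K)^{n+1}.
\]
\item[(b)] Under \textup{(F)}, there are $t_*>0$ and $C$ such that
\[
|c_K(t)-c(t)|\le CK^{-1/2}\log K\qquad\text{for }|t|\le t_*(\log K)^{-1/2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For fixed $K$, each iterated bracket of $B(\fq(0))$ with $H_K$ is bounded by a polynomial in the conserved quantity $H_K$. We may therefore differentiate \eqref{eq:cK} under the integral:
\[
c_K^{(n)}(0)=\cE_K\bigl(\{\cdots\{B(\fq(0)),H_K\},\dots,H_K\}\bigr).
\]
For the sharp window, $H_K=\int\frac12|p|^2+\int V$, and $|p|^2=-\Delta_ye^{iy\cdot p}|_{y=0}$. Thus $c_K^{(n)}(0)$ is a sum of $2^n$ terms covered by Proposition~\ref{prop:bracket}(a). Comparison with \eqref{eq:qder} proves (a). Part (b) is Proposition~\ref{prop:dyson} at $\lambda=1$, since $\Lambda\le C\log K$.
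\end{proof}

Theorem~\ref{thm:sharp} is consistent with the derivation in \cite{HWMA1}. The higher Moyal terms are indeed absent from the generator for every finite $K$. They are restored by the average, because the limit $K\to\infty$ cannot be taken separately in the flow and in the weight.

\section{Convergence at all times: the binomial window}\label{sec:all}

For the binomial window $\Lambda=1$, so Proposition~\ref{prop:dyson} already gives convergence on a fixed interval of time. In this section we remove the restriction on its length.

\begin{theorem}\label{thm:all}
Assume \textup{(F)}, and let $c_K$ be the Matsubara correlation function with the binomial window. For every $T>0$ there are $C,\gamma>0$ such that
\[
\sup_{|t|\le T}|c_K(t)-c(t)|\le CK^{-\gamma}.
\]
\end{theorem}

The difficulty is the oscillation of the weight. Already for $U=0$, the total variation of $\langle\cdot\rangle_K$ is $\prod_{n=1}^K(1+\omega_n^2/\alpha)^d$, which grows faster than exponentially. We show that an analytic function of the loop on an arc of length $2m\varepsilon$ can be averaged at a cost of only $e^{Cm}$. We then show that the dependence of $\fq_t(0)$ on the initial loop outside this arc decays faster than any exponential in $m$.

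Throughout the section the window is binomial and (F) holds. For an integer $m\ge1$, let $I_m=\{\tau\in\TT:|\tau|\le m\varepsilon\}$. For $I=I_m$ or $I=\TT$ we define the tube
\[
\mathcal T_\rho(I)=\{\fz\in C(I;\CC^{2d}):\|\Imag\fz\|_\infty<\rho\},
\]
where the norm is the maximum over $\tau$ and over the components.

\subsection{Averages of local analytic functions}

\begin{lemma}\label{lem:tube}
For each $\rho>0$ there is $C_1$ such that, for all $K$ and $m$ and every bounded holomorphic function $F$ on $\mathcal T_\rho(I_m)$,
\[
|\cE_K(F)|\le e^{C_1m}\sup|F| .
\]
\end{lemma}

\begin{proof}
We represent the imaginary part of the covariance by a complex measure supported in the tube. By Lemma~\ref{lem:decomp}, on $I_m\times I_m$,
\begin{equation}\label{eq:decomp}
S_K(\tau-\tau')=\sum_j\sigma_j\,a_j(\tau)b_j(\tau'),\qquad\sum_jr_j(|a_j|+|b_j|)\le1,\qquad\sum_j\frac{|\sigma_j|}{r_j^2}\le Cm,
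\end{equation}
with real functions $|a_j|,|b_j|\le1$, real numbers $\sigma_j$, and $0<r_j\le1$.

Consider first a single term. For $\sigma\in\R$ and $h>0$, write
\[
e^{-i\sigma ky}=1+\cosh(hk)\cosh(hy)\,M(hk,hy)\qquad(k,y\in\R).
\]
With $\vartheta=|\sigma|/h^2$, the Schwartz function $M$ has $H^2(\R^2)$ norm at most $C(\vartheta+\vartheta^2)$. Its Fourier transform obeys the same bound in $L^1$. Moreover, $\cosh(hk)e^{iku}$ is the mean of $e^{ik(u\pm ih)}$. Hence there is a complex measure $\mu$ on $\{|\Imag u|,|\Imag v|\le h\}\subset\CC^2$ such that
\begin{equation}\label{eq:fresnel}
e^{-i\sigma ky}=\int e^{i(ku+yv)}\mu(\mathrm du,\mathrm dv),\qquad\|\mu-\delta_0\|\le C(\vartheta+\vartheta^2),\qquad\|\mu\|\le e^{C\vartheta}.
\end{equation}

Next we reduce to finitely many variables. Piecewise linear interpolation preserves the tube and converges uniformly on each loop. By dominated convergence at fixed $K$, we may assume that $F$ depends only on the values of $\fz$ at finitely many nodes in $I_m$.

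For each $j$ and each Cartesian direction, take the measure \eqref{eq:fresnel} with $\sigma=\sigma_j$ and $h=\rho r_j/2$. Push it forward by $(u,v)\mapsto(ua_j,vb_j)$, evaluated at the nodes. By \eqref{eq:decomp}, the convolution of all these measures converges in total variation. Its limit $\mu_*$ is carried by $\|\Imag\zeta\|_\infty\le\rho/2$ and satisfies $\|\mu_*\|\le e^{Cm}$. For $\R^d$-valued measures $k,y$ on the nodes, and with $\zeta=(\zeta',\zeta'')$,
\[
\int e^{i\langle k,\zeta'\rangle+i\langle y,\zeta''\rangle}\mu_*(\mathrm d\zeta)=\exp\Bigl(-i\iint S_K(\tau-\tau')\,k(\mathrm d\tau)\cdot y(\mathrm d\tau')\Bigr).
\]

Let $\xi$ be any $\R^d$-valued measure with finite support in $\TT$, and let $\wt\fq_K$ be an independent copy of $\fq_K$. We claim that
\begin{equation}\label{eq:rep}
\bigl\langle e^{i\langle\xi,\fq\rangle}F\bigr\rangle_K^0
=\EE\Bigl[e^{i\langle\xi,\fq_K\rangle}\int F\bigl(\fq_K+\zeta',\ \sqrt\alpha\,\wt\fq_K+S_K*\xi+\zeta''\bigr)\,\mu_*(\mathrm d\zeta)\Bigr].
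\end{equation}
For $F=e^{i\langle k,\fq\rangle+i\langle y,\fp\rangle}$ this is \eqref{eq:shift}, since $S_K$ is odd. For general $F$, multiply by $e^{-\delta\sum z_l^2}$, where the $z_l$ are the node variables. The product has a Fourier representation that converges absolutely and uniformly on the tube of width $\rho/2$, so \eqref{eq:rep} holds for it. Letting $\delta\to0$ proves the claim.

All shifts in \eqref{eq:rep} other than $\zeta$ are real. Its modulus is therefore at most $e^{Cm}\sup|F|$, uniformly in $\xi$. Finally, expanding the exponential shows that $W$ is a superposition of the functions $e^{i\langle\xi,\fq\rangle}$, with total variation at most $\|\nu_A\|e^{\beta\|\nu_U\|}$. Since $Z_K\ge1/C$, the lemma follows.
\end{proof}

\subsection{Locality of the flow and proof of the theorem}

We regard \eqref{eq:flow}, with coupling constant $\lambda$, as an ordinary differential equation on all continuous loops. It agrees with the finite dimensional flow on trigonometric polynomials of degree at most $K$. Let $F_{\lambda,t}(\fz)=B(\fq_t^\lambda(0))$, where $\fz$ is the initial loop.

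\begin{lemma}\label{lem:local}
For each $T>0$ there is $\rho>0$ such that the following holds for all $K$ and $|t|\le T$. Let $\Omega=\{\lambda\in\CC:\operatorname{dist}(\lambda,[0,1])<\rho\}$. Then $F_{\lambda,t}(\fz)$ is holomorphic on $\Omega\times\mathcal T_\rho(\TT)$ and bounded there by $C$. Moreover, for every $L>0$ there is $C_L$, independent of $K$, such that
\[
|F_{\lambda,t}(\fz)-F_{\lambda,t}(\wt\fz)|\le C_Le^{-LR/\varepsilon}
\]
whenever $R\ge0$ and $\fz,\wt\fz\in\mathcal T_\rho(\TT)$ agree on $|\tau|\le R$.
\end{lemma}

\begin{proof}
By (F), the functions $U$ and $B$ are holomorphic for $|\Imag q|<r$. They and their derivatives are bounded on the convex set $|\Imag q|\le r/2$.

Compare the solution with the real solution whose data and coupling constant are the real parts of $\fz$ and $\lambda$. Since $\|D_K\|_{L^1}=1$, Gronwall's inequality bounds their difference by $C_T\rho$ as long as $|\Imag\fq^\lambda_t|\le r/2$. For small $\rho$, the solution therefore exists up to time $T$ and stays in this set. Holomorphic dependence on data and parameters gives the first assertion.

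For the second, take $t\ge0$ and write $\fq_t^\lambda=\fq_t^0+u_t$. Then
\[
u_t=-\lambda\int_0^t\frac{\sin\sqrt\alpha(t-s)}{\sqrt\alpha}\,D_K*\nabla U(\fq^0_s+u_s)\ud s .
\]
The free flow acts pointwise in $\tau$, so $\fq_s^0=\wt\fq_s^{\,0}$ on $|\tau|\le R$. As $\nabla U$ is bounded and Lipschitz,
\[
|\nabla U(\fq_s^0+u_s)-\nabla U(\wt\fq_s^{\,0}+\wt u_s)|\le C\bigl(|u_s-\wt u_s|+\mathbf 1_{|\tau|>R}\bigr).
\]
Let $N(t)=\sup_\tau e^{L(R-|\tau|)/\varepsilon}|u_t(\tau)-\wt u_t(\tau)|$. By \eqref{eq:gauss}, the integral $\int D_K(\tau)e^{L|\tau|/\varepsilon}\ud\tau$ is bounded uniformly in $K$. Hence $N(t)\le C_L'\int_0^t(N(s)+1)\ud s$, and $N$ is bounded on $[0,T]$ uniformly in $K$ and $R$. Evaluating at $\tau=0$ and using that $B$ is Lipschitz proves the estimate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Fix $T$. Choose $\rho$ and $\Omega$ by Lemma~\ref{lem:local}, then $C_1$ by Lemma~\ref{lem:tube}, and finally $L=C_1+1$.

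Let $\psi_m:\TT\to[0,1]$ be continuous, equal to $1$ for $|\tau|\le(m-1)\varepsilon$ and to $0$ for $|\tau|\ge m\varepsilon$. Put $F_m(\fz)=F_{\lambda,t}(\psi_m\fz)$. This is a bounded holomorphic function on $\mathcal T_\rho(I_m)$, and it equals $F_{\lambda,t}$ once $(m-1)\varepsilon\ge\beta/2$. Lemma~\ref{lem:local} gives $|F_{m+1}-F_m|\le C_Le^{-L(m-1)}$ on $\mathcal T_\rho(I_{m+1})$. Applying Lemma~\ref{lem:tube} to each term of the telescoping sum, we get
\[
|\chi_K(\lambda,t)|\le Ce^{C_1}+C_L\sum_{m\ge1}e^{C_1(m+1)-L(m-1)}\le C
\]
for all $K$, all $\lambda\in\Omega$ and all $|t|\le T$.

The function $\chi(\cdot,t)$ is entire, and its Dyson series bounds it on $\Omega$ uniformly for $|t|\le T$. Thus $\chi_K(\cdot,t)-\chi(\cdot,t)$ is holomorphic and bounded by $C$ on the connected set $\Omega$. By Proposition~\ref{prop:dyson} with $\Lambda=1$, it is bounded by $CK^{-1/4}$ on a closed disc about $0$ whose radius does not depend on $K$ or on $|t|\le T$. The two constants theorem \cite{Ransford} now bounds its value at $\lambda=1$ by $CK^{-\varpi/4}$, where $\varpi>0$ is the harmonic measure of that disc in $\Omega$ seen from $1$. This value is $c_K(t)-c(t)$.
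\end{proof}

The standard test quantity is the position autocorrelation function, whose observables are unbounded. It is covered as well.

\begin{corollary}
Theorem~\ref{thm:all} remains true if $A$, $B$ or both are Cartesian coordinates.
\end{corollary}

\begin{proof}
We indicate the observables by superscripts. The map $(Q(\tau),P(\tau))\mapsto(Q(-\tau),-P(-\tau))$ preserves the weight and reverses time. Together with stationarity, this shows that $c_K^{A,B}$ is even in $t$ and symmetric in $A,B$. The same holds for $c^{A,B}$, because $\wh H$ has a real eigenbasis.

Since $\int D_K=1$, both correlation functions satisfy
\[
(\partial_t^2+\alpha)\,c^{A,q_j}=-c^{A,\partial_jU}.
\]
The function $\partial_jU$ satisfies (F) with a smaller $r$. The initial values converge at the rate $K^{-1/4}$ by Proposition~\ref{prop:bracket}(a) with $n=0$, and the initial derivatives vanish. Solving the equation gives the claim for $(A,q_j)$ when $A$ satisfies (F), and hence for $(q_j,A)$. A second application, with $A=q_i$, gives it for $(q_i,q_j)$.
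\end{proof}

For example, take $V(q)=\frac12q^2+ae^{-q^2}$ with $a$ large. The exact position autocorrelation function has a component that oscillates at the tunneling splitting. The corollary shows that the tapered Matsubara dynamics reproduces any fixed number of these oscillations as $K\to\infty$.

\section{Conclusion}

We have shown that Poisson brackets of Matsubara loops, averaged against the conserved complex weight, converge to quantum commutators. Under (P), the original Matsubara dynamics therefore recovers every Taylor coefficient of the exact Kubo transformed correlation function. Under (F), and with the binomial window, it recovers the function itself at all times. At the level of Taylor coefficients, the errors that remain in ring polymer and centroid molecular dynamics are thus due to the further approximations by which they are derived from Matsubara dynamics.

Two limitations remain. For the sharp window, the kernel $D_K$ has a $1/|\tau|$ tail, the proof of Lemma~\ref{lem:local} does not apply, and convergence at a fixed nonzero time is open. For potentials with unbounded anharmonic part, our results concern only the derivatives at $t=0$. In addition, the phase problem grows rapidly with $K$, so the theorems say nothing about the accuracy attainable with the few modes that can be sampled directly.

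\appendix

\section{The covariance function and its finite mode approximations}\label{app:kernel}

For the sharp window, $D_K$ is the Dirichlet kernel
\[
D_K(\tau)=\frac{\sin((2K+1)\pi\tau/\beta)}{\beta\sin(\pi\tau/\beta)},
\]
so $\Lambda\le C\log K$. The first bound in \eqref{eq:tail} follows from the second mean value theorem when $\tau\ge\varepsilon$. For $\tau<\varepsilon$ it follows from $\int_0^{\beta/2}D_K=\frac12$ and $|D_K|\le CK$.

For the binomial window, $D_K$ is the de la Vall\'ee Poussin kernel
\[
D_K(\tau)=\frac{4^K}{\beta\binom{2K}K}\cos^{2K}(\pi\tau/\beta)\ge0,
\]
so $\Lambda=1$. The prefactor is $O(\sqrt K)$, and $|\cos(x+iy)|^2\le\exp(-\sin^2x+\sinh^2y)$. Cauchy's estimate on discs of radius $\varepsilon$ gives, for some $c_0>0$,
\begin{equation}\label{eq:gauss}
|D_K^{(j)}(\tau)|\le C_j\,\varepsilon^{-1-j}e^{-c_0|\tau|^2/\varepsilon^2}.
\end{equation}
This implies the first bound in \eqref{eq:tail}, and also $1-w_n=\int D_K(1-\cos\omega_n\tau)\ud\tau\le C\varepsilon^2\omega_n^2$.

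For both windows $|G_K|\le G_\infty(0)$, and integrating \eqref{eq:key} shows that $S_K$ is bounded. Both windows also satisfy
\[
\sum_{n\in\mathbb Z}\frac{1-w_n}{\omega_n^2+\alpha}\le C\varepsilon .
\]
Each of the three terms in \eqref{eq:approx} is at most a constant times this sum.

\begin{lemma}\label{lem:decomp}
For the binomial window, $S_K$ has a decomposition \eqref{eq:decomp} on $I_m\times I_m$, with $C$ independent of $K$ and $m$.
\end{lemma}

\begin{proof}
From \eqref{eq:key}, \eqref{eq:gauss} and $G_K'=-S_K$ we get $|S_K^{(j)}(\tau)|\le C_j(\varepsilon+|\tau|)^{-j}$. Choose $\ell_*$ with $2^{-\ell_*}\le\varepsilon<2^{1-\ell_*}$, and let $h_\ell=2^{\ell-\ell_*}\beta$ for $0\le\ell\le\ell_*$.

Take a smooth even function $\varphi$ that equals $1$ on $[-\frac12,\frac12]$ and is supported in $[-1,1]$. Put $\varphi_\ell=\varphi(|\tau|/h_\ell)$ and $\varphi_{-1}=0$. Since $\varphi_{\ell_*}=1$,
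\[
S_K=\sum_\ell S^\ell,\qquad S^\ell=(\varphi_\ell-\varphi_{\ell-1})S_K .
\]
The function $S^\ell$ is odd and supported in $|\tau|\le h_\ell$, and its $j$th derivative is $O(h_\ell^{-j})$. For $\ell\ge1$ it vanishes on $|\tau|\le h_\ell/4$. Hence only the levels with $2^\ell\le Cm$ contribute on $I_m\times I_m$.

At such a level, partition $\TT$ into arcs $J$ of length $h_\ell$. At most $Cm2^{-\ell}$ of them meet $I_m$. Let $J^+$ be the $h_\ell$-neighbourhood of $J$. Then
\[
S^\ell(\tau-\tau')=\sum_J\mathbf 1_J(\tau)\mathbf 1_{J^+}(\tau')\,S^\ell(\tau-\tau').
\]
On $|\tau-\tau'|\le2h_\ell$, expand $S^\ell$ in a sine series of period $\min(\beta,4h_\ell)$, which divides $\beta$. Its $\nu$th coefficient is $O(\nu^{-6})$, uniformly in $\ell$ and $K$. The addition formula for the sine turns each term into two products $a_j(\tau)b_j(\tau')$, with factors bounded by $1$ and supported in $J$ and $J^+$.

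Assign to these terms $r_j=c_1(1+\ell)^{-2}\nu^{-2}$. At each level the arcs $J^+$ have bounded overlap, so $\sum_jr_j(|a_j|+|b_j|)\le1$ for a small absolute constant $c_1$. Finally,
\[
\sum_j\frac{|\sigma_j|}{r_j^2}\le C\sum_{\ell\ge0}m2^{-\ell}(1+\ell)^4\sum_{\nu\ge1}\nu^{-2}\le Cm.\qedhere
\]
\end{proof}

\section{Regularity of the quantum correlation function}\label{app:quantum}

Assume (P), and add a constant to $U$ so that $\wh H\ge1$. Let $\psi_j$ be orthonormal eigenfunctions with increasing eigenvalues $E_j$. By the min-max principle, $E_j$ lies between two positive powers of $j$, up to constants.

Agmon's estimate \cite{Agmon} gives exponential decay of $\psi_j$ in $L^2$ outside a ball of radius $CE_j^{1/2}$, with constants polynomial in $E_j$. Applying local elliptic estimates to $\Delta\psi_j=2(V-E_j)\psi_j$, we see that each Schwartz seminorm of $\psi_j$ is polynomially bounded in $j$. For every $N$ it follows that
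\[
|\langle\psi_l,A\psi_j\rangle|\le E_l^{-N}\|\wh H^NA\psi_j\|\le C_N\,j^{C_N}E_l^{-N}.
\]
The matrix entries of $\wh\rho_A$ are bounded by $\mathcal Z^{-1}e^{-\beta\min(E_j,E_l)}|\langle\psi_l,A\psi_j\rangle|$. They thus decay faster than any power of $j+l$. Consequently $\wh\rho_A$ has a Schwartz kernel, and the eigenfunction expansion of \eqref{eq:kubo} may be differentiated term by term. This gives \eqref{eq:qder}.

\begin{thebibliography}{99}

\bibitem{Agmon} S.~Agmon. \emph{Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}. Princeton University Press, 1982.

\bibitem{AHK} S.~Albeverio and R.~H{\o}egh-Krohn. \emph{Mathematical Theory of Feynman Path Integrals}. Lecture Notes in Mathematics 523, Springer, 1976.

\bibitem{Althorpe} S.~C. Althorpe. Path-integral approximations to quantum dynamics. \emph{Eur. Phys. J. B}, 94:155, 2021.

\bibitem{BvN} F.~Bastianelli and P.~van Nieuwenhuizen. \emph{Path Integrals and Anomalies in Curved Space}. Cambridge University Press, 2006.

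\bibitem{BM} B.~J. Braams and D.~E. Manolopoulos. On the short-time limit of ring polymer molecular dynamics. \emph{J. Chem. Phys.}, 125:124105, 2006.

\bibitem{CV} J.~Cao and G.~A. Voth. The formulation of quantum statistical mechanics based on the Feynman path centroid density. II. Dynamical properties. \emph{J. Chem. Phys.}, 100:5106, 1994.

\bibitem{CF} A.~S. Cattaneo and G.~Felder. A path integral approach to the Kontsevich quantization formula. \emph{Comm. Math. Phys.}, 212:591--611, 2000.

\bibitem{CM} I.~R. Craig and D.~E. Manolopoulos. Quantum statistics and classical mechanics: real time correlation functions from ring polymer molecular dynamics. \emph{J. Chem. Phys.}, 121:3368, 2004.

\bibitem{Feynman} R.~P. Feynman. Space-time approach to non-relativistic quantum mechanics. \emph{Rev. Mod. Phys.}, 20:367--387, 1948.

\bibitem{GLL} R.~E. Grady, Q.~Li, and S.~Li. Batalin--Vilkovisky quantization and the algebraic index. \emph{Adv. Math.}, 317:575--639, 2017.

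\bibitem{Hele} T.~J.~H. Hele. Thermal quantum time-correlation functions from classical-like dynamics. arXiv:1701.03016.

\bibitem{HWMA1} T.~J.~H. Hele, M.~J. Willatt, A.~Muolo, and S.~C. Althorpe. Boltzmann-conserving classical dynamics in quantum time-correlation functions: ``Matsubara dynamics''. \emph{J. Chem. Phys.}, 142:134103, 2015. arXiv:1504.02227.

\bibitem{HWMA2} T.~J.~H. Hele, M.~J. Willatt, A.~Muolo, and S.~C. Althorpe. Relation of centroid molecular dynamics and ring-polymer molecular dynamics to exact quantum dynamics. \emph{J. Chem. Phys.}, 142:191101, 2015. arXiv:1505.05065.

\bibitem{JVB} K.~A. Jung, P.~E. Videla, and V.~S. Batista. Multi-time formulation of Matsubara dynamics. arXiv:1810.01840.

\bibitem{LLZ} J.~Lu, Y.~Lu, and Z.~Zhou. Continuum limit and preconditioned Langevin sampling of the path integral molecular dynamics. arXiv:1811.10995.

\bibitem{MPPT} C.~Marchioro, A.~Pellegrinotti, M.~Pulvirenti, and L.~Triolo. Velocity of a perturbation in infinite lattice systems. \emph{J. Stat. Phys.}, 19:499--510, 1978.

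\bibitem{PPA} A.~Prada, E.~S. P\'os, and S.~C. Althorpe. Comparison of Matsubara dynamics with exact quantum dynamics for an oscillator coupled to a dissipative bath. arXiv:2211.02042.

\bibitem{Ransford} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{Simon} B.~Simon. \emph{Functional Integration and Quantum Physics}. Academic Press, 1979.

\bibitem{YZ1} X.~Ye and Z.~Zhou. Dimension-free ergodicity of path integral molecular dynamics. arXiv:2307.06510.

\bibitem{YZ2} X.~Ye and Z.~Zhou. Optimal convergence rate of Lie--Trotter approximation for quantum thermal averages. arXiv:2309.05188.

\end{thebibliography}

\end{document}
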